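# Dummy variables and the failure of normality in small-bandwidth mode regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the normal-kernel mode regression estimator of Kemp and Santos Silva when some or all regressors are discrete and the bandwidth is small: $n\delta_n^5\to0$, with $n\delta_n^{1+\tau}\to\infty$ for some $\tau>0$. We assume iid data, a smooth error density, and regressors that have seven moments and fall into finitely many regular cells. The estimator then has a limit distribution governed by a partial order on groups of cells, and this limit need not be normal. We give a necessary and sufficient condition for normality and determine the limit density up to a polynomial factor. With an intercept, two dummies that occupy all four cells, and errors independent of the regressors, normality fails exactly when the second largest cell is more probable than the two smallest together.

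*JEL classification code:* C13, C14.

*Key words:* Discrete regressors, Extreme values, Normal kernel, Poisson cascade.

## 1. INTRODUCTION

A kernel estimate of a mode is the highest point of an estimated density, so its behaviour depends on how rough that estimate is. The classical limit theorems (Parzen, 1962, Eddy, 1980, and Romano, 1988) keep the bandwidth large enough for the curvature of the density to be estimated consistently; see also Grund and Hall (1995). The same is true in regression. Building on Lee (1989, 1993), Kemp and Santos Silva (2010) proposed a smooth estimator of a linear conditional mode and proved that it is asymptotically normal for bandwidths of this kind. In their result the distribution of the regressors enters only through two moment matrices, and it is immaterial whether a regressor is a dummy.

Their application to the body mass index suggests a question that this theory does not answer. The regressors are built from the survey year, age, and an indicator for a minority group. The bandwidth is lowered step by step until nearly tied maxima appear and the estimates lose stability. Their consistency theorem covers much smaller bandwidths than their normality theorem. Does discreteness of the regressors remain harmless for those bandwidths?

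In this paper we show that it does not. For $n\delta_n^5\to0$, and under Assumptions A1–A4 below, the cells of the design sort themselves into partially ordered groups, which we call levels. The limit distribution is the location of the best point of a system of Poisson processes indexed by this order. It is normal if and only if the block Cholesky factor of the population Hessian respects the order. The condition can fail in a model as simple as an intercept and two dummies.

The proofs draw on several earlier ideas. Bickel and Rosenblatt (1973) studied the extremes of a kernel estimate through a stationary Gaussian process. Hierarchies of Poisson processes come from the random energy models of Derrida (1985) and Ruelle (1987). Closest to our argument are Bolthausen and Kistler (2006, 2009), who consider sums of independent Gaussian variables indexed by subsets of coordinates. We borrow from them the greedy construction of levels and the truncation that handles ties. Their limit theorem assumes irreducibility, which makes the levels totally ordered. Here the fields are continuous, they live on arbitrary subspaces, and the object of interest is the location of the maximum under a drift. Non-normality arises only when the order is not total.

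Section 2 recalls what is known for conventional bandwidths. Section 3 constructs the limit and states the results, Section 4 applies them to models with one or two dummies, and Section 5 concludes. The proofs are in the Appendix.

## 2. MODE REGRESSION WITH CONVENTIONAL BANDWIDTHS

Let $y_i=x_i'\beta_0+\varepsilon_i$, where $x_i\in R^p$ and the conditional density $f(\varepsilon|x)$ of the error is highest at zero. With $\phi$ the standard normal density, $\hat\beta_n$ is a measurable global maximizer over a set $B$ of

$$Q_n(\beta)=\frac1{n\delta_n}\sum_{i=1}^n\phi\left(\frac{y_i-x_i'\beta}{\delta_n}\right).$$

Kemp and Santos Silva (2010) prove consistency when $\delta_n\to0$ and $n\delta_n^{1+\tau}\to\infty$ for some $\tau>0$. When $n\delta_n^{5+\tau}\to\infty$ and $n\delta_n^7\to0$, they show that $(n\delta_n^3)^{1/2}(\hat\beta_n-\beta_0)$ tends to $\mathcal N[0,H^{-1}AH^{-1}]$, where

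$$H=-\mathrm E[f''(0|x)xx'],\qquad A=(4\sqrt\pi)^{-1}\mathrm E[f(0|x)xx'].$$

The sample Hessian has a standard deviation of order $(n\delta_n^5)^{-1/2}$, so this argument needs $n\delta_n^5\to\infty$. The same requirement appears in Yao and Li (2014) and in the limit theorems for the quantile-based estimators of Ota, Kato and Hara (2019) and Zhang, Kato and Ruppert (2023). Finn and Horta (2024) allow smaller bandwidths for another quantile-based estimator. They bound its stochastic error by a term of order $(\ln n/n\delta_n)^{1/4}$, but do not obtain a limit distribution.

## 3. MODE REGRESSION WITH SMALL BANDWIDTHS

### 3.1. Motivation

The following description is informal. When $n\delta_n^5\to0$, the objective function is a slowly falling paraboloid plus rapidly oscillating noise, and $\hat\beta_n$ selects one of many peaks. If the peaks were independent, their heights would have exponential tails. As in the continuous logit model (see Resnick and Roy, 1991), the density of the winner's location would then be proportional to an exponential of the paraboloid, and hence normal.

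Discrete regressors destroy this independence. The noise from observations with a dummy equal to zero does not change when the coefficient of that dummy moves. If these observations are numerous enough, they select a short list of candidate fits, which the other observations can only rank and complete. If two large groups draw up separate lists and a small group links them, the estimator must choose a pair from two fixed lists. The logit calculation does not apply to that choice.

### 3.2. Model Framework

We use the following assumptions.

**A1** *Sampling and Parameter Space*

The pairs $(\varepsilon_i,x_i)$ are iid, $B$ is compact, and $\beta_0$ is an interior point of $B$.

**A2** *Error Density*

The density $f(\varepsilon|x)$ and its first three derivatives in $\varepsilon$ exist and are uniformly bounded, $f(\varepsilon|x)<f(0|x)$ for $\varepsilon\ne0$, and $H$ is positive definite.

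**A3** *Regressors*

(i) $\mathrm E|x|^7<\infty$.

(ii) There are disjoint Borel sets $\mathcal X_1,\dots,\mathcal X_J$, called cells, with positive probabilities summing to one and with linear spans $S_j\ne\{0\}$. For some $C,\alpha>0$, all $s>0$ and all unit vectors $h\in S_j$,
$$\Pr\{|x'h|\le s\mid x\in\mathcal X_j\}\le Cs^\alpha.$$

**A4** *Bandwidth*

$n\delta_n^5\to0$, and $n\delta_n^{1+\tau}\to\infty$ for some $\tau>0$.

Assumptions A1 and A2 are essentially those of Kemp and Santos Silva (2010), while A3 is stronger than their conditions on $x$. In a model with an intercept, A3(ii) holds when $x$ has finite support, each support point being a cell. It also holds when finitely-valued regressors are combined with continuous ones that have a bounded conditional density and a finite mean. Apart from the borderline where $n\delta_n^5$ is close to constant, A4 describes the bandwidths that are large enough for their consistency theorem and too small for their normality theorem.

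*Levels.* Give cell $j$ the weight

$$\nu_j=(2\sqrt\pi)^{-1}\mathrm E\big[f(0|x)\mathbf 1[x\in\mathcal X_j]\big].$$

For any vector $v$ and index set $I$ we write $v(I)=\sum_{j\in I}v_j$. Likewise, $S(I)=\sum_{j\in I}S_j$.

Cells are assigned to levels in rounds. Let $F$ be the set of cells assigned in earlier rounds, and put $\rho(I)=\dim S(F\cup I)-\dim S(F)$. Let $\theta^2$ be the largest value of $\nu(I)/\rho(I)$ over nonempty sets of unassigned cells, and call a set of unassigned cells *tight* if $\nu(I)=\theta^2\rho(I)$. Because $\theta^2\rho-\nu$ is nonnegative and submodular, unions and intersections of tight sets are tight. Partition the largest tight set into as many nonempty tight sets as possible. These are the levels of the round. By maximality, every remaining cell has $\rho\ge1$ in the next round, and the next value of $\theta$ is strictly smaller. This construction is a principal partition in the sense of polymatroid theory (see Fujishige, 1980).

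Number the levels $I_1,\dots,I_m$ in order of formation, arbitrarily within a round. With $F$ and $\rho$ taken from the round of level $k$, put

$$p_k=\rho(I_k),\qquad\theta_k=(\nu(I_k)/p_k)^{1/2},\qquad W_k=S(I_k)\cap S(F).$$

Choose $U_k$ with $S(I_k)=W_k\oplus U_k$. The ranks of the levels in a round add up to the rank of their union, because their weights do. Hence $R^p=U_1\oplus\dots\oplus U_m$. The estimator is equivariant under linear transformations of the regressors, so we take $U_k$ to be the $k$th block of coordinates and write $z=(z_1,\dots,z_m)$ with $z_k\in R^{p_k}$.

Call $l\ne k$ a *parent* of $k$ if some vector in $W_k$ has a nonzero $l$th block, and let $l\prec k$ be the transitive closure of this relation. Then $l\prec k$ implies $\theta_l>\theta_k$. A set $D$ of levels is a *lower set* if it contains the predecessors of each of its members.

*The cascade.* Define $A_k$ like $A$, but with the expectation restricted to the cells of level $k$. Let $\Gamma_k$ be the covariance matrix of an $\mathcal N[0,A_k]$ vector conditional on its $k$th block. Put $\Lambda_k=A_k/\theta_k$, $\Lambda=\sum_k\Lambda_k$ and $q(z)=z'Hz/2$. On $R^{p_k}\times R\times R^p$ consider the measure

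$$\mu_k=dz_k\;e^{-\xi_k/\theta_k}d\xi_k\;\mathcal N[0,\Gamma_k](dg_k).$$

A *thread* is a sequence of points $e_k=(z_k,\xi_k,g_k)$, $k=1,\dots,m$. The point $e_k$ belongs to a Poisson process with intensity $\mu_k$ that is attached to the selection $(e_l:l\prec k)$. Each level, and each such selection, has its own independent process. The thread has location $z$ and score

$$\sum_k\xi_k+\tfrac12g'\Lambda^{-1}g-q(z),\qquad g=\sum_kg_k.\tag{1}$$

### 3.3. Asymptotic Results

#### 3.3.1. Limit Distribution

**Theorem 1** *Under Assumptions A1–A4, there is almost surely a unique thread with the highest score. If $\zeta$ is its location, then*

$$r_n(\hat\beta_n-\beta_0)\xrightarrow{D}\zeta,\qquad r_n=\left[\frac{n\delta_n}2\ln\frac1{n\delta_n^5}\right]^{1/4}.$$

To describe the law of $\zeta$, put $q_D(z)=\min\{q(w):w_k=z_k\text{ for }k\in D\}$ and consider the linear programme

$$\Psi(z)=\min_{\xi\in R^m}\Big\{\sum_k\xi_k/\theta_k:\ \xi(D^c)\ge q(z)-q_D(z)\text{ for every lower set }D\Big\}.\tag{2}$$

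By duality, $\Psi$ is the maximum of finitely many quadratic forms.

**Theorem 2** *Under Assumptions A2 and A3, $\zeta$ is symmetric about zero, $\mathrm E[\zeta'H\zeta]=\sum_kp_k\theta_k$, and $\zeta$ has a density such that, for some positive $c$ and $C$,*

$$c\,e^{-\Psi(z)}\le f_\zeta(z)\le C\,[1+\Psi(z)]^m\,e^{-\Psi(z)}.\tag{3}$$

By the Cauchy–Schwarz inequality, $\sum_kp_k\theta_k\le(p\sum_j\nu_j)^{1/2}$, with equality only when there is a single round. For a given dimension and total weight, imbalance in the design therefore lowers this limiting loss.

#### 3.3.2. Asymptotic Normality

The matrix $H$ has a unique block Cholesky factorization

$$z'Hz=\sum_k\tilde z_k'H_k\tilde z_k,\qquad\tilde z_k=z_k-\sum_{l<k}M_{kl}z_l.\tag{4}$$

Let the columns of $N_k$ be a basis of the orthogonal complement of $S(I_1\cup\dots\cup I_k)$. Put $P_k=N_k(N_k'HN_k)^{-1}N_k'$, with $P_0=H^{-1}$ and $P_m=0$.

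**Theorem 3** *Under Assumptions A2 and A3, $\zeta$ is normal if and only if*

$$M_{kl}=0\quad\text{whenever }l<k\text{ and }l\not\prec k.\tag{5}$$

*In that case its covariance matrix is*

$$\Sigma=\sum_{k=1}^m\theta_k(P_{k-1}-P_k).\tag{6}$$

Formula (6) is equivariant, so it can be used in the original coordinates. The next condition is sufficient for (5) and does not involve $H$.

**Corollary 1** *Under Assumptions A2 and A3, $\zeta$ is normal if the predecessors of each level are totally ordered. In particular, it is normal if $m\le2$.*

### 3.4. Implementation issues

If the errors are independent of the regressors, the weights are proportional to the cell probabilities and $H$ is proportional to $\mathrm E[xx']$. Condition (5) can then be checked from the distribution of the regressors alone.

The results concern the global maximizer. An algorithm that uses each estimate as the starting value for the next bandwidth may stop at a different peak. Also, $r_n=o(n^{1/5})$, so the theorems describe the effect of very small bandwidths without recommending them. The proofs use $\ln(1/n\delta_n^5)\to\infty$, and convergence may be slow. We have not studied it by simulation.

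## 4. AN ILLUSTRATION - MODELS WITH ONE OR TWO DUMMIES

Suppose first that $x=(1,w',d)'$, where $p\ge3$, $w$ has a bounded density given the dummy $d$, and the errors are independent of $x$. Let $\gamma=\Pr\{d=1\}\le1/2$. The two cells each span $p-1$ dimensions. If $\gamma\ge1/p$, they form one level and $\Sigma=\theta_1H^{-1}$, as the logit argument suggests. If $\gamma<1/p$, they form two levels, with

$$\theta_1^2=\frac{f(0)(1-\gamma)}{2\sqrt\pi(p-1)},\qquad\theta_2^2=\frac{f(0)\gamma}{2\sqrt\pi}.$$

The limit is still normal. Its covariance is $\theta_1H^{-1}$, except that the variance of the dummy's coefficient is reduced by $(\theta_1-\theta_2)/H_{pp}$.

A model with two dummies can behave differently.

**Corollary 2** *Let Assumptions A1–A4 hold with $x=(1,d_1,d_2)'$. Suppose that the four cells have positive probability and that $f''(0|x)<0$ in each. Order their weights as $\nu_1\ge\nu_2\ge\nu_3\ge\nu_4$. The limit distribution of $r_n(\hat\beta_n-\beta_0)$ is normal if and only if $\nu_2\le\nu_3+\nu_4$. Otherwise the levels are $\{1\}$, $\{2\}$ and $\{3,4\}$, and*

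$$\Psi(z)=\tfrac12z'\Sigma^{-1}z+\min\Big\{\frac1{\theta_1},\frac1{\theta_3}-\frac1{\theta_2}\Big\}\big[q_{\{1,2\}}(z)-q_{\{1\}}(z)-q_{\{2\}}(z)\big]^+,\tag{7}$$

*where $\Sigma$ is given by (6) and the form in square brackets takes both signs.*

For example, let $d_1$ indicate sex, with equal shares, and let $d_2$ be an independent indicator of a minority. With errors independent of the regressors, normality fails exactly when the minority's share is below one third. This is so even if the errors are themselves normal.

## 5. CONCLUDING REMARKS

For the bandwidths in A4, the limit distribution of the mode regression estimator depends on how the regressors concentrate on subspaces. Under A1–A4 we have found this distribution, including for designs with tied weights, and characterized the cases in which it is normal. Other kernels, designs with infinitely many cells, and the accuracy of the approximation in finite samples are not covered.

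## APPENDIX

We write $\delta=\delta_n$, and $c$ and $C$ denote positive constants. A statement such as $Z_n\le O_p(1)$ refers to the positive part of $Z_n$. We use three published results.

**R1** *Rice formula* (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4 and Proposition 6.5). Let $Z:R^d\to R^d$ be a stationary Gaussian field with $C^2$ paths, and let $Z(s)$ have density $f_Z$. Let $\omega(s)$ be a bounded function of $s$ and of continuous fields that are jointly Gaussian with $Z$. Then, for $s$ in a bounded Borel set,

$$\mathrm E\sum_{Z(s)=0}\omega(s)=f_Z(0)\int\mathrm E\big[\omega(s)\,|\det\nabla Z(s)|\ \big|\ Z(s)=0\big]ds.$$

The formula is stated there for continuous weights. It extends to measurable weights because both sides are measures.

**R2** *Mecke equation* (Last and Penrose, 2017, Theorem 4.1). A point process $\Pi$ is Poisson with $\sigma$-finite intensity $\mu$ if and only if $\mathrm E\sum_{e\in\Pi}\omega(e,\Pi\setminus e)=\int\mathrm E\,\omega(e,\Pi)\,\mu(de)$ for all measurable $\omega\ge0$.

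**R3** *Gaussian approximation* (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1, combined with the Gaussian comparison in Chernozhukov, Chetverikov, Kato and Koike, 2022, Proposition 2.1). Let $v_1,\dots,v_n$ be iid centred vectors in $R^d$, $d\ge3$, with coordinates bounded by $b\ge1$. Let $Z$ be a centred Gaussian vector. Suppose that all coordinate variances lie in a fixed compact subset of $(0,\infty)$, and that the two covariance matrices differ entrywise by at most $\Delta$. Then

$$\sup_y\Big|\Pr\Big\{n^{-1/2}\sum_iv_i\le y\Big\}-\Pr\{Z\le y\}\Big|\le C\Big(\frac{b^2\ln^7(dn)}n\Big)^{1/6}+C(\Delta\ln^2d)^{1/2}.$$

### A.1 Proof of Theorem 1

Lemmas 1–4 prove the result for a Gaussian version of the objective function. We then transfer it to $Q_n$.

Let $G^1,\dots,G^J$ be independent centred stationary Gaussian fields on $R^p$ with covariances

$$\kappa^j(h)=(2\sqrt\pi)^{-1}\mathrm E\big[f(0|x)e^{-(x'h)^2/4}\mathbf 1[x\in\mathcal X_j]\big].$$

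By A3(i) their spectral measures have seven moments, so the paths are $C^3$. The value $G^j(t)$ depends only on the projection of $t$ on $S_j$, whose length we denote by $|t|_j$. We have

$$0<\kappa^j(h)\le\nu_j-c\min(|h|_j^2,1),\qquad|\nabla^i\kappa^j(h)|\le C(1+|h|_j)^{-\alpha/2}\quad(0\le i\le3).\tag{8}$$

Indeed, A3(ii) gives $\mathrm E[e^{-(x'h)^2/4}\mid x\in\mathcal X_j]\le C|h|_j^{-\alpha}$, and the Cauchy–Schwarz inequality gives the second bound. The first holds because, on $S_j$, $\kappa^j$ has a unique and nondegenerate maximum at zero and vanishes at infinity.

Write $G^I=\sum_{j\in I}G^j$, with covariance $\kappa^I$, and put $G_k=G^{I_k}$ and $\sigma_k^2=\nu(I_k)$. The field $G_k$ depends only on block $k$ and the blocks of its parents. Its gradient has covariance $A_k$, whose $(k,k)$ block is positive definite. We denote the gradient with respect to block $k$ by $\nabla_k$.

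Put

$$L=(n\delta^5)^{-1/4},\qquad u=(2\ln L)^{1/2},\qquad T=L/\sqrt u,$$

so that $\delta T=1/r_n$. Define $a_k>0$ by $\exp(a_k^2/2\sigma_k^2)=(Tu)^{p_k}/u$. Then $a_k=\sigma_k^2u/\theta_k+o(1)$, and $\lambda_k:=a_k/(u\sigma_k^2)\to1/\theta_k$. Finally, let

$$X_k=u(G_k-a_k),\qquad Y(t)=\sum_kX_k(t)-q(t/T).$$

The density of $X_k(t)$ at $\xi$ is

$$(2\pi\sigma_k^2)^{-1/2}(Tu)^{-p_k}\exp\{-\lambda_k\xi-\xi^2/(2u^2\sigma_k^2)\}.\tag{9}$$

By a *cube* we mean a cube of the lattice with mesh $1/u$.

**Lemma 1** *(i) For every cube $\square$ and every real $\xi$, $\Pr\{\sup_\square X_k\ge\xi\}\le C(Tu)^{-p_k}e^{-\lambda_k\xi}$.*

*(ii) Consider a nonrandom set whose projection on $S(I)$ is covered by $T^du^{O(1)}$ unit balls. The supremum of $G^I$ on this set is at most $(\nu(I)d)^{1/2}u+o_p(1)$ if $d\ge1$, and at most $O_p(\sqrt{\ln u})$ if $d=0$.*

*(iii) Fix $R$, a set $K$ of levels, and a nonrandom family of $O(\prod_{k\in K}(Tu)^{p_k})$ cubes. Call a cube of the family high if $\sup_\square X_k\ge-R$ for all $k\in K$. Uniformly over $t$ in high cubes and $k\in K$,*

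$$X_k(t)=O_p(1),\qquad\nabla G_k(t)=O_p(1),\qquad\sup_{|h|\le u^{-1/2}}|u^{-1}\nabla^2G_k(t+h)+\Lambda_k|=o_p(1).$$

**Proof.** Let $t_0$ be the centre of the cube and write

$$G^I(t_0+h)=G^I(t_0)\kappa^I(h)/\nu(I)+\tilde G(h).\tag{10}$$

The residual $\tilde G$ vanishes at zero and is independent of $G^I(t_0)$. Its $C^2$ norm $N$ on the unit ball has a fixed law with Gaussian tails. By (8),

$$\sup_\square G^I\le G^I(t_0)^++\sqrt p\,N/u.\tag{11}$$

By (9), $\Pr\{u(G_k(t_0)^+-a_k)\ge\xi\}\le C(Tu)^{-p_k}e^{-\lambda_k\xi}$ for $\xi>-ua_k$. After doubling $C$, the right side is at least one for all other $\xi$. Conditioning on $N$ gives

$$\Pr\{\sup_\square X_k\ge\xi,\ N\ge b\}\le C(Tu)^{-p_k}e^{-\lambda_k\xi}\,\mathrm E\big[e^{CN}\mathbf 1[N\ge b]\big].\tag{12}$$

Taking $b=0$ proves (i).

For $0\le b\le Cu$, Chernoff's bound applied to (11), with parameter $b/\nu(I)$, gives $\Pr\{\sup_\square G^I>b\}\le C'e^{-b^2/2\nu(I)}$. The logarithm of the number of cubes needed in (ii) is at most $du^2/2+O(\ln u)$, so (ii) follows from a union bound.

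For (iii), the levels are independent. By (12) and a union bound, the largest values of $N$ and of $\sup_\square X_k$ over high cubes are $O_p(1)$. By (11), $G_k(t_0)=a_k+O_p(1/u)$ on these cubes. The claims follow by differentiating (10), since $\kappa^{I_k}$ has gradient zero and Hessian $-A_k$ at the origin. ■

**Lemma 2** *Fix $k$ and $R$. Let $w_1,\dots,w_{i_0}$ be nonrandom vectors, depending on $n$, with zero $k$th block. Suppose that their projections on $W_k$ are at least $cT$ apart. Let $\Xi_i$ consist of the points*

$$\big(s/T,\ X_k(w_i+s),\ \nabla G_k(w_i+s)\big)$$

*for which $s\in U_k$, $|s|\le RT$, $\nabla_kG_k(w_i+s)=0$ and $|X_k(w_i+s)|\le R$. Then the $\Xi_i$ converge jointly to independent Poisson processes with intensity $c_k\mu_k$ restricted to $\{|z_k|\le R,\ |\xi_k|\le R\}$. The constant $c_k>0$ does not depend on $R$ or on the $w_i$.*

**Proof.** Let $\Xi$ be the union of the $\Xi_i$, with points labelled by $i$. We verify R2 in the limit.

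First, call a nonempty proper subset of $I_k$ *critical* if it is tight. For $j\in I_k$ put $\eta_j=G^j(t)-\nu_jG_k(t)/\sigma_k^2$. The vector $\eta$ is a nondegenerate Gaussian vector on the hyperplane $\eta(I_k)=0$. It is independent of $G_k(t)$ and of all gradients at $t$. Let $\mathcal C$ be the cone on which $\eta(I)<0$ for every critical $I$.

This cone has positive probability. To see this, let $I^j$ be the smallest tight set containing $j$, let $\iota_j$ denote the unit vectors, and put $\eta^0=\sum_j\sum_{j'\in I^j}(\iota_j-\iota_{j'})$. For critical $I$,

$$\eta^0(I)=-\sum_{j\in I_k\setminus I}\#(I^j\cap I).$$

If this were zero, $I_k\setminus I$ would be a union of tight sets, and $I_k$ would split into two tight sets. That contradicts its construction. Thus the open cone $\mathcal C$ contains $\eta^0$.

Second, apply R1 to $s\mapsto\nabla_kG_k(w_i+s)$, put $t_0=w_i+Tz$, and condition also on $X_k(t_0)=\xi$. Denote this conditional expectation by $\mathrm E^*$. Under it, $\nabla^2G_k(t_0)$ equals $-(a_k+\xi/u)A_k/\sigma_k^2$ plus a Gaussian matrix with a fixed law. The absolute determinant in R1, divided by $u^{p_k}$, therefore tends in mean to a positive constant. By (9), for bounded weights,

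$$\mathrm E\sum_{e\in\Xi}\omega=c_k'\sum_i\int_{|z|\le R,\,|\xi|\le R}\mathrm E^*[\omega]\,e^{-\xi/\theta_k}\,dz\,d\xi+o(1),\tag{13}$$

where $c_k'>0$. In particular, the laws of $\Xi$ are relatively compact.

Third, fix $i$, $z$ and $\xi$. We construct the conditioned fields $G^{j*}$ from the unconditioned ones. Replace the values and gradients at $t_0$ by an independent draw from their conditional law. Gaussian regression gives

$$G^{j*}(t_0+h)=G^j(t_0+h)+[G^{j*}(t_0)-G^j(t_0)]\frac{\kappa^j(h)}{\nu_j}+b_j'\nabla\kappa^j(h),\tag{14}$$

where $b_j=O_p(1)$ and $G^{j*}(t_0)=\nu_ju/\theta_k+\eta_j^*+o(1)$. The vector $\eta^*$, the gradient $\nabla G_k^*(t_0)\sim\mathcal N[0,\Gamma_k]$, and $\Xi$ are independent. We claim that, on the event $\eta^*\in\mathcal C$, removing the point at $t_0$ from $\Xi^*$ leaves an $o_p(1)$ perturbation of $\Xi$.

Put $\ell=u^{6/\alpha}$. For $t=w_{i'}+s$ with $|s|\le2RT$, let $I(t)=\{j\in I_k:|t-t_0|_j\le\ell\}$. If $j\notin I(t)$, then (8) and (14) show that $G^{j*}-G^j$ and its first two derivatives at $t$ are uniformly $O_p(u^{-2})$.

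For $|h|_j\le\ell$, put $v=\min(|h|_j,1)$. The function $G^{j*}(t_0+h)-G^{j*}(t_0)\kappa^j(h)/\nu_j$ vanishes at zero and has gradient $O_p(1)$ where $|h|_j\le1$. By Lemma 1(ii), it is at most $O_p(\sqrt{\ln u})$ where $|h|_j\le\ell$. Hence, by (8),

$$G^{j*}(t_0+h)-G^{j*}(t_0)\le-cuv^2+O_p(\sqrt{\ln u})\,v\le o_p(1).\tag{15}$$

There are three cases.

(a) Suppose that $I(t)=I_k$. The separation of the $w_i$ forces $i'=i$, and then $\max_j|t-t_0|_j\ge c|t-t_0|$. If $|t-t_0|\ge u^{-1/2}$, (15) gives $G_k^*(t)\le G_k^*(t_0)-c+o_p(1)$, so $X_k^*(t)\to-\infty$ uniformly. If $|t-t_0|\le u^{-1/2}$, (14) gives $\nabla^2G_k^*=-u\Lambda_k+o_p(u)$. The field is strictly concave in $s$ there, so $t_0$ is its only stationary point.

(b) Suppose that $I(t)=I$ is nonempty and proper. For each $i'$, such points lie within $O(\ell)$ of an affine space of dimension $d=p_k-\rho(I)$. Since $\nu(I)\le\theta_k^2\rho(I)$,
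$$(\nu(I_k\setminus I)\,d)^{1/2}\le\nu(I_k\setminus I)/\theta_k,$$
with equality only if $I$ is critical, in which case $d\ge1$. Apply (15) to the cells in $I$ and Lemma 1(ii) to $G^{I_k\setminus I}$. This gives, uniformly,
$$G_k^*(t)\le a_k+\eta^*(I)-c_Iu+o_p(1),$$
where $c_I=0$ for critical $I$ and $c_I>0$ otherwise. On the event $\eta^*\in\mathcal C$, it follows that $X_k^*(t)\to-\infty$ uniformly.

(c) Suppose that $I(t)$ is empty. Every cell has $\rho\ge1$, so the points $w_{i'}+s$ within distance one of the regions in (a) and (b) meet only $o((Tu)^{p_k})$ cubes. By Lemma 1(i), $X_k<-R-1$ at all of them with probability tending to one. Hence every point of $\Xi$, and every point of $\Xi^*$ other than $t_0$, lies at distance at least one from those regions and has $X_k\ge-R-1$.

By Lemma 1(iii), on the ball of radius $u^{-1/2}$ around such a point both fields are concave in $s$, with curvature of order $u$. They differ there by $O_p(u^{-2})$ in $C^2$. Each therefore has exactly one stationary point in the ball, and the marks of the two points differ by $o_p(1)$. By (13), with $R+1$ in place of $R$, the probability of a stationary point within $o(1)$ of the boundary $|z|=R$ or $|\xi|=R$ tends to zero. This proves the claim.

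Put $c_k=c_k'\Pr\{\eta\in\mathcal C\}$. The claim and (13) give, for bounded continuous $\omega$,

$$\mathrm E\sum_{e\in\Xi}\mathbf 1[\eta\in\mathcal C\text{ at }e]\,\omega(e,\Xi\setminus e)=c_k\sum_i\int_{|z|\le R,\,|\xi|\le R}\mathrm E\,\omega(e,\Xi)\,\mu_k(de)+o(1).\tag{16}$$

Fourth, we remove the indicator. Let $I$ be critical. By Lemma 1(ii) with $d=\rho(I)$, $G^I\le\nu(I)u/\theta_k+o_p(1)$ at all points $w_i+s$ with $|s|\le RT$. Hence $\eta(I)\le o_p(1)$ at every point of $\Xi$. By (13), the expected number of points with $|\eta(I)|\le\epsilon$ is $O(\epsilon)+o(1)$. So all the indicators equal one with probability tending to one.

Now take $\omega$ to vanish when its second argument has more than a fixed number of points. The sum in (16) is then bounded, and the indicators can be dropped. Every subsequential limit of $\Xi$ satisfies the equation in R2 for these $\omega$. They determine the measures on both sides, so the limit is Poisson. ■

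**Lemma 3** *For some $\epsilon>0$, $\sup_t\{Y(t)+\epsilon|t/T|^2+\epsilon\max_k|X_k(t)|\}\le O_p(1)$.*

**Proof.** Consider the open set of positive vectors $b$ such that $b_l\theta_l>b_k\theta_k$ whenever $l\prec k$. It contains $(1,\dots,1)$. We show that, for such $b$ and any $\epsilon_1>0$,

$$\sup_t\Big\{\sum_kb_kX_k(t)-2\epsilon_1|t/T|^2\Big\}\le O_p(1).\tag{17}$$

The left side is convex in $b$, so we may assume that the numbers $b_k\theta_k$ are distinct. Renumber the levels so that these numbers decrease. Then $X_k$ still depends only on the first $k$ blocks.

Index cubes by integer vectors $(i_1,\dots,i_m)$, and let $\bar X_k(i_1,\dots,i_k)$ be the supremum of $X_k$ on a cube. Put $V_{m+1}=0$ and

$$V_k(i_1,\dots,i_{k-1})=\sup_{i_k}\big\{b_k\bar X_k-\epsilon_1|i_k/(Tu)|^2+V_{k+1}\big\}.$$

The variable $V_{k+1}$ is independent of $\bar X_k$. With $\gamma_k=\lambda_k/b_k$, Lemma 1(i) and a sum over $i_k$ give

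$$\Pr\{V_k>v\}\le Ce^{-\gamma_kv}\sup_{i_k}\mathrm E\,e^{\gamma_kV_{k+1}}.$$

The limits of the $\gamma_k$ are strictly increasing in $k$. Backward induction therefore gives $\Pr\{V_k>v\}\le Ce^{-\gamma_kv}$, uniformly in the indices. The case $k=1$ implies (17).

To finish, choose $\epsilon_1$ with $q(z)\ge3\epsilon_1|z|^2$. Apply (17) to the $2m$ vectors obtained by changing one entry of $(1,\dots,1)$ by $\pm\epsilon$, for a small $\epsilon\le\epsilon_1$. ■

Multiplying $\mu_k$ by $c_k$ is equivalent to adding $\theta_k\ln c_k$ to $\xi_k$, which does not affect $\zeta$. For the rest of this subsection we use the intensities $c_k\mu_k$. Let $V(O)$ be the supremum of the scores of the threads located in a set $O$.

**Lemma 4** *Let $O=\{z:z\le b\}$ be an orthant. Almost surely, $V(O)$ and $V(O^c)$ are attained and no two threads have the same score. Moreover,*

$$\Big(\sup_{t/T\in O}Y(t),\ \sup_{t/T\notin O}Y(t)\Big)\xrightarrow{D}\big(V(O),V(O^c)\big).$$

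*The same holds if $t$ is restricted to $\mathcal T_n=[-L\ln n,L\ln n]^p$.*

**Proof.** Call $t$ an *$R$-peak* if $\nabla_kG_k(t)=0$, $|t_k|\le RT$ and $|X_k(t)|\le R$ for every $k$. Give it the location $z=t/T$ and the score (1), with $\xi_k=X_k(t)$ and $g_k=\nabla G_k(t)$. An *$R$-thread* is a thread with $|z_k|\le R$ and $|\xi_k|\le R$ for every $k$. There are finitely many $R$-threads. Given the numbers of points in the restricted processes, the marks of different points are independent, and $z_k$ and $\xi_k$ have densities. Thus there are no ties, and no location lies on the boundary of $O$.

First, the marks of the $R$-peaks converge jointly to those of the $R$-threads. We argue level by level. Suppose that convergence holds before level $k$. For each selection of points at the predecessors of $k$, let $w$ be the vector with the corresponding blocks $t_l$ and zeros elsewhere. The admissible values of $t_k$, and their marks, form the process of Lemma 2 for this $w$.

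Two different selections use different points at some parent of $k$, because a point determines the selection to which its process is attached. Projection on $W_k$ is nonzero on that parent's block, and the limiting locations of different points are independent and have densities. So the projections of the vectors $w/T$ on $W_k$ have almost surely distinct limits. Since $G_k$ is independent of the earlier fields, we may use a Skorokhod representation for the earlier levels and apply Lemma 2 conditionally. This completes the induction.

Second, apply Lemma 1(iii) with all levels and the cubes that meet $\{\max_k|t_k|\le RT\}$. Uniformly over $t$ in high cubes and bounded $s$,

$$X_k(t+s/u)=X_k(t)+s'\nabla G_k(t)-\tfrac12s'\Lambda_ks+o_p(1).\tag{18}$$

Summing over $k$ and maximizing over $s$ shows that the score of an $R$-peak is, up to $o_p(1)$, the maximum of $Y$ within distance $O_p(1/u)$ of it. Let $V_{n,R}$ be the best score of an $R$-peak located in $O$, and $V_R$ that of an $R$-thread. Then $\sup_{t/T\in O}Y\ge V_{n,R}-o_p(1)$. The probability that some $R$-thread lies in $O$ tends to one as $R\to\infty$. Hence the supremum is bounded below in probability.

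Third, let $t$ attain this supremum up to $o(1)$. By Lemma 3, $t/T$ and all $X_k(t)$ are $O_p(1)$, so Lemma 1(iii) applies at $t$. Move the first block to the local maximum of $G_1$, then the second block to the local maximum of $G_2$, and so on. Each move has length $O_p(1/u)$, since the gradient is $O_p(1)$ and the curvature is of order $u$. No move changes the earlier fields. For large $R$, the resulting point is an $R$-peak with high probability. By (18) its score is at least $Y(t)-o_p(1)$.

Consequently, for each $\epsilon>0$ there is an $R_\epsilon$ such that, for all $R\ge R_\epsilon$ and all $\epsilon'>0$,

$$\limsup_n\Pr\Big\{\Big|\sup_{t/T\in O}Y-V_{n,R}\Big|>\epsilon'\Big\}\le\epsilon.$$

By the first step, $\Pr\{V_{R'}>V_R\}\le2\epsilon$ for all $R'\ge R\ge R_\epsilon$. So $V_R$ is almost surely constant for large $R$, and $V(O)$ is attained. The same argument applies to $O^c$, and joint convergence follows. The restriction to $\mathcal T_n$ is harmless because $T=o(L\ln n)$. ■

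We now return to $Q_n$. By A4, $n\delta$ grows at least like a positive power of $n$, and $L\le n$ for large $n$. Also, $\delta L=(n\delta)^{-1/4}$.

First, we locate $\hat\beta_n$ roughly. Each term $\delta^{-1}\phi(\cdot)$ in $Q_n$ is bounded by $C/\delta$ and has variance at most $C/\delta$. The function $Q_n-\mathrm EQ_n$ has Lipschitz constant $O_p(n^2)$. Bernstein's inequality on a grid of mesh $n^{-4}$ gives

$$\sup_B|Q_n-\mathrm EQ_n|=O_p\big((\ln n/n\delta)^{1/2}\big).$$

Furthermore,

$$\mathrm EQ_n(\beta_0+b)=\mathrm E\int\phi(v)f(x'b+\delta v|x)\,dv=\mathrm Ef(x'b|x)+O(\delta^2).$$

By A2 and compactness, $\mathrm Ef(x'b|x)\le\mathrm Ef(0|x)-c|b|^2$ for $\beta_0+b\in B$. Hence $|\hat\beta_n-\beta_0|=O_p(\delta L\ln^{1/4}n)$, and $(\hat\beta_n-\beta_0)/\delta\in\mathcal T_n$ with probability tending to one.

Second, put $Z_n(t)=(n\delta)^{1/2}(Q_n-\mathrm EQ_n)(\beta_0+\delta t)$ and

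$$Y_n(t)=u\Big[Z_n(t)-\sum_ka_k\Big]-q(t/T).$$

Expand $f$ to third order at zero. Uniformly on $\mathcal T_n$, the function $u(n\delta)^{1/2}Q_n(\beta_0+\delta t)$ equals $Y_n(t)$ plus a constant, with an error of order $u(n\delta)^{1/2}(\delta L\ln n)^3=o(1)$.

Third, for $s,t\in\mathcal T_n$,

$$\begin{aligned}\mathrm{Cov}[Z_n(s),Z_n(t)]&=\mathrm E\int\phi(v-x's)\phi(v-x't)f(\delta v|x)\,dv+O(\delta)\\&=\sum_j\kappa^j(s-t)+O(\delta L\ln n).\end{aligned}$$

Restrict $Y_n$ and $Y$ to a grid in $\mathcal T_n$ of mesh $n^{-3}$. Their Lipschitz constants on $\mathcal T_n$ are $O_p(nu)$, so their suprema over $TO$ and $TO^c$ change by $o_p(1)$. The grid has $n^{O(1)}$ points. Apply R3 with $b=C\delta^{-1/2}$ and $\Delta=C(n\delta)^{-1/4}\ln n$; both error terms vanish. The joint distribution function of two grid maxima is a probability of the kind in R3. Hence Lemma 4 holds for $Y_n$ on $\mathcal T_n$. Since $V(O)\ne V(O^c)$ almost surely,

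$$\Pr\{r_n(\hat\beta_n-\beta_0)\in O\}\to\Pr\{V(O)>V(O^c)\}=\Pr\{\zeta\in O\}.\qquad■$$

### A.2 Proof of Theorem 2

Symmetry holds because the intensities and the score are unchanged by $z\mapsto-z$.

First, we compute the second moment. Let $V^\lambda$ be the best score in the same cascade when $q$ is replaced by $\lambda q$. Rescaling $z$ shows that $V^\lambda$ has the law of $V^1-\frac12\ln\lambda\sum_kp_k\theta_k$. The difference $V^\lambda-V^1$ has a fixed sign, so integrating the difference of the distribution functions gives

$$\mathrm E[V^\lambda-V^1]=-\tfrac12\ln\lambda\sum_kp_k\theta_k.$$

Also, $V^\lambda-V^1\ge(1-\lambda)q(\zeta)$. Letting $\lambda$ tend to one from each side gives $\mathrm Eq(\zeta)=\frac12\sum_kp_k\theta_k$.

Second, apply R2 at levels $m,\dots,1$ in turn. This shows that $\zeta$ has the density

$$f_\zeta(z)=\int e^{-\sum_k\xi_k/\theta_k}\Pr\{\text{the inserted thread wins}\}\,d\xi\prod_k\mathcal N[0,\Gamma_k](dg_k).\tag{19}$$

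Here a thread with points $(z_k,\xi_k,g_k)$ is inserted into the cascade, and fresh processes are attached to all new selections. Let $z^D$ be the minimizer in the definition of $q_D(z)$. If $w$ agrees with $z$ on $D$, then

$$q(w)=q_D(z)+q(w-z^D).\tag{20}$$

Third, we prove the lower bound. The levels at which a competitor uses the inserted points form a proper lower set $D$. By (20) and translation invariance, the best competitor of type $D$ has score $\xi(D)-q_D(z)+Z_D$, where the law of $Z_D$ depends only on $(g_1,\dots,g_m)$. For almost all values of these gradients, $Z_D<\infty$ almost surely. Otherwise R2 would give the original cascade an infinite best score with positive probability.

We can therefore choose $b>0$, and a set of gradients of positive probability, on which $\sum_D\Pr\{Z_D\ge b\}\le1/2$. The inserted thread has score at least $\sum_k\xi_k-q(z)$. Let $\xi^0$ solve (2). For these gradients and $\xi\in\xi^0+[b,\infty)^m$, the inserted thread wins with probability at least one half. Integrating in (19) gives $f_\zeta(z)\ge ce^{-\Psi(z)}$.

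Fourth, we prove the upper bound. Give each point of level $k$ the profile

$$\xi_k[s]=\xi_k+g_k's-\tfrac12s'\Lambda_ks,\qquad s\in R^p.$$

It depends only on block $k$ and its parents, and the score (1) equals $\max_s\sum_k\xi_k[s]-q(z)$. For the inserted thread, let $s^*$ be the maximizer and put $\xi_k^*=\xi_k[s^*]$.

Fix a proper lower set $D$ and build a competitor as follows. On $D$, keep the inserted points and the blocks of $s^*$. Visit the other levels in increasing order. At level $k$, consider the non-inserted points of the relevant process that lie within distance one of $z_k^D$. Choose the point, and the block $s_k$, that maximize the profile. Since $g_k$ has zero $k$th block,

$$\max_{s_k}\xi_k[s]=\xi_k+g_k's-s'\Gamma_ks/(2\theta_k).$$

Moreover, $\mathrm E\exp\{g_k's/\theta_k-s'\Gamma_ks/(2\theta_k^2)\}=1$. These values therefore form a Poisson process with intensity $Ce^{-\xi/\theta_k}d\xi$, whatever the earlier choices were. (This is the invariance used by Kabluchko, Schlather and de Haan, 2009.) The largest value has a fixed Gumbel law.

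By (20), the competitor's score is at least $\xi^*(D)-q_D(z)-C$ plus a sum of Gumbel variables. Such a sum has negative exponential moments of all orders. Hence, for every $\lambda>0$,

$$\Pr\{\text{the inserted thread wins}\}\le C_\lambda e^{-\lambda v},\qquad v=\max_D\,[q(z)-q_D(z)-\xi^*(D^c)]^+.$$

Change variables from $\xi$ to $\xi^*$ in (19). This produces the factor $e^{\Phi(s^*)}$, where $\Phi(s)=\sum_k(g_k's-\frac12s'\Lambda_ks)/\theta_k$. The function $\Phi$ is a concave quadratic with a fixed Hessian, so

$$\mathrm E\sup_se^{\Phi(s)}=C\int\mathrm E\,e^{\Phi(s)}ds=C\int\exp\Big\{-\sum_k\frac{s'(A_k-\Gamma_k)s}{2\theta_k^2}\Big\}ds.$$

This is finite. Each $A_k-\Gamma_k$ is positive semidefinite, and if $k$ is the first nonzero block of $s$, then $s'\Gamma_ks=0<s'A_ks$.

Let $\mathcal P(z)$ be the feasible set in (2). If $v\le i$, adding $i$ to every entry of $\xi^*$ gives a point of $\mathcal P(z)$. Take $\lambda>\sum_k1/\theta_k$ and sum over the regions $i-1\le v\le i$, for $i\ge1$. We obtain

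$$f_\zeta(z)\le C\int_{\mathcal P(z)}e^{-\sum_k\xi_k/\theta_k}d\xi.\tag{21}$$

Finally, let $D_r$ be the set of levels formed before round $r$, and let $\vartheta_r$ be the value of $\theta$ in round $r$. With $1/\vartheta_0=0$,

$$\sum_k\xi_k/\theta_k=\sum_r(1/\vartheta_r-1/\vartheta_{r-1})\,\xi(D_r^c).\tag{22}$$

All the coefficients are positive, so (22) is nonnegative on the cone $\mathcal P(0)$. Suppose that it vanishes at a point of this cone. Then $\xi$ sums to zero within each round. For $k$ in round $r$, the constraint for the lower set $D_{r+1}\setminus\{k\}$ gives $\xi_k\ge0$. Hence $\xi=0$.

It follows that $\sum_k\xi_k/\theta_k\ge c|\xi|$ on $\mathcal P(0)$, which contains $\mathcal P(z)$. The part of $\mathcal P(z)$ where the objective is at most $y$ has volume at most $Cy^m$, and it is empty for $y<\Psi(z)$. The integral in (21) is thus at most $C\int_{\Psi(z)}^\infty y^me^{-y}dy$, which gives (3). ■

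### A.3 Proof of Theorem 3

Let $\Psi_0(z)=\sum_k\tilde z_k'H_k\tilde z_k/(2\theta_k)$. Under $\mathcal N[0,H^{-1}]$ the $\tilde z_k$ are independent, and $P_k$ is the covariance of $z$ given its first $k$ blocks. So $\tilde z_k$ contributes $P_{k-1}-P_k$ to the covariance of $z$. Multiplying the covariance of each $\tilde z_k$ by $\theta_k$ shows that

$$\Psi_0(z)=\tfrac12z'\Sigma^{-1}z,\qquad\mathrm{tr}(H\Sigma)=\sum_kp_k\theta_k.$$

First, suppose that (5) holds. For a process at level $k$, the shift $z_k-\tilde z_k$ is determined by the selection to which the process is attached. Replace each of its points by $(\tilde z_k,\tilde\xi_k,g_k)$, where $\tilde\xi_k=\xi_k-\frac12\tilde z_k'H_k\tilde z_k$. Conditional on the earlier levels, the new process is Poisson with intensity

$$e^{-\tilde z_k'H_k\tilde z_k/(2\theta_k)}d\tilde z_k\;e^{-\tilde\xi_k/\theta_k}d\tilde\xi_k\;\mathcal N[0,\Gamma_k](dg_k).$$

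Thus the $\tilde z_k$ are independent $\mathcal N[0,\theta_kH_k^{-1}]$ marks. By (4) the score is $\sum_k\tilde\xi_k+\frac12g'\Lambda^{-1}g$, which does not involve them. The marks of the winner are therefore independent with these laws, and $\zeta\sim\mathcal N[0,\Sigma]$.

Second, suppose that $\zeta$ is normal. By Theorem 2 it has mean zero and a nonsingular covariance $\Sigma_*$. The function $\Psi$ is continuous and homogeneous of degree two, so (3) implies $\Psi(z)=\frac12z'\Sigma_*^{-1}z$.

By (4), $q-q_{D_r}=\frac12\sum_{k\notin D_r}\tilde z_k'H_k\tilde z_k$. Inserting the constraints for the sets $D_r$ into (22) gives $\Psi\ge\Psi_0$. Hence $\Sigma-\Sigma_*$ is positive semidefinite. But $\mathrm{tr}(H\Sigma_*)=\mathrm{tr}(H\Sigma)$ by Theorem 2. So $\Sigma_*=\Sigma$ and $\Psi=\Psi_0$.

By (22), a solution $\xi$ of (2) must then satisfy the constraints for all the $D_r$ with equality. In particular $\sum_k\xi_k=q(z)$. The constraints become $\xi(D)\le q_D(z)$, with equality for $D=D_r$. For $k$ in round $r$, they give

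$$\xi_k\le\psi_k(z):=q_{D_r\cup\{k\}}(z)-q_{D_r}(z).$$

Summing over $k$ yields $q\le\sum_k\psi_k$ everywhere.

Under $\mathcal N[0,H^{-1}]$, the form $q_D$ has mean $\frac12\sum_{k\in D}p_k$. So $q$ and $\sum_k\psi_k$ have the same mean, and they coincide. Therefore $\xi_k=\psi_k(z)$, and $\sum_{k\in D}\psi_k\le q_D$ for every lower set $D$. The means again agree, and we conclude that

$$q_D=\sum_{k\in D}\psi_k\quad\text{for every lower set }D.$$

Applied to $\{1,\dots,k\}$ and $\{1,\dots,k-1\}$, this identity gives $\psi_k=\frac12\tilde z_k'H_k\tilde z_k$. Applied to $\{l:l\prec k\}$, with and without $k$, it shows that $\psi_k$ depends only on $z_k$ and the blocks $z_l$ with $l\prec k$. This is (5). ■

### A.4 Proofs of the Corollaries

For Corollary 1, split the expectation defining $H$ by level. This writes $q$ as a sum of quadratic forms, the $k$th of which involves only block $k$ and its predecessors. Only the last form involves $z_m$, so completing the square in $z_m$ gives (5) for $k=m$. The remainder of that form involves only predecessors of $m$. These are totally ordered, so the remainder can be absorbed into the form of the greatest of them. Induction completes the proof. ■

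For Corollary 2, any three of the four support points are linearly independent, and the fourth is a combination of them with coefficients $\pm1$. If $m=3$, every $p_k$ equals one. The first two levels are then single cells. The other two cells form a level in a later round, because their rank falls to one only after the first two cells have been assigned. This requires $\nu_2>\nu_3+\nu_4$. When the inequality fails, $m\le2$ and Corollary 1 applies.

When it holds, $\nu_1>\frac13\sum_j\nu_j$ and $\nu_2>\frac12(\nu_2+\nu_3+\nu_4)$, and the construction gives the levels $\{1\}$, $\{2\}$ and $\{3,4\}$. Use the first three support points as a basis. Then $1\prec3$ and $2\prec3$, but $1\not\prec2$. For some positive $h_j$,

$$z'Hz=h_1z_1^2+h_2z_2^2+h_3z_3^2+h_4(z_3\pm z_1\pm z_2)^2.$$

Minimizing over $z_3$ leaves the cross term $\pm2h_3h_4z_1z_2/(h_3+h_4)$. Hence $M_{21}\ne0$, and $\zeta$ is not normal.

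To obtain (7), let $s_0,s_1,s_2\ge0$ be the slacks in (2) for $D=\emptyset$, $\{1\}$ and $\{1,2\}$. The objective equals

$$\Psi_0+\frac{s_0}{\theta_1}+\Big(\frac1{\theta_2}-\frac1{\theta_1}\Big)s_1+\Big(\frac1{\theta_3}-\frac1{\theta_2}\Big)s_2.$$

The remaining constraint, for $D=\{2\}$, is $s_0-s_1+s_2\ge q_{\{1,2\}}-q_{\{1\}}-q_{\{2\}}$. Minimizing gives (7). The form on the right is nonzero and has mean zero under $\mathcal N[0,H^{-1}]$, so it takes both signs. ■
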